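# Translation Synchronization via Truncated Least Squares: A Short Proof with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main recovery theorem for *TranSync*, the truncated least squares algorithm of Huang, Liang, Bajaj and Huang. The idea is to fill in each discarded measurement with its fitted value. Every iterate then solves a least squares problem on the original graph, and no perturbation theory for Laplacians is needed. The proof also relaxes the recovery condition from $h<1/6$ to $h<1/4$, which is optimal. We separately examine the companion theorem on random noise. It fails as printed, and we prove a corrected version.

## 1 Introduction

Translation synchronization asks for coordinates $x^{gt}_1,\dots,x^{gt}_n\in\mathbb R$, up to a common shift, given a measurement $t_{ij}$ of $x_i^{gt}-x_j^{gt}$ on each edge of a connected graph $\mathcal G=(\mathcal V,\mathcal E)$. Some measurements may be arbitrarily wrong. TranSync [4] alternates between discarding edges with large residuals and solving least squares on the remaining ones.

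The main theorem about this algorithm, [4, Theorem 3.1], covers arbitrary graphs and adversarial errors. It says that if a corruption parameter $h$ is below $1/6$, then the iterates converge geometrically from any starting point, down to an error proportional to the noise on the correct edges.

The difficulty is that the graph changes at every step. The original proof expands the pseudo-inverse of the truncated Laplacian in a Neumann series, which it justifies under an eigenvalue hypothesis. It then controls the series with two operator norm estimates.

We keep the graph fixed and change the data instead. Adding measurements that a least squares solution already fits exactly does not move that solution. So each coordinate of each iterate is a fixed linear combination of edge values, and the triangle inequality bounds it. This removes the series, the eigenvalue hypothesis and one of the two estimates. It also shows that the truncated graph stays connected.

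The constant improves for a simple reason. The series argument pays for each wrong edge twice, once as retained and once as discarded, whereas ours pays once.

Appendix A contains the entire proof. Section 3.2 and Appendix B treat the random noise model of [4], and are not needed for it.

### 1.1 Related Work

The closest work is [4], which contains the only earlier proof of the theorem that we know. We keep its induction on the threshold and its counting estimate [4, Proposition B.2], and we prove both below. The example showing that $1/4$ is optimal also comes from [4].

Later guarantees under adversarial corruption concern other algorithms. Huang et al. [5] analyze a reweighting scheme for rigid transformations. Lerman and Shi [6] use cycle consistency on compact groups. Maunu and Lerman [7] tolerate an outlier fraction below $1/4$ per node on $SO(2)$, using Tukey depth and a suitable initialization.

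Filling in missing observations by their fitted values is the classical missing plot technique of Yates [8]. Our contribution is its use in the analysis of TranSync. Appendix B uses two other standard ideas: reweighting decreases the truncated quadratic loss (see [2]), and a symmetric unimodal law gives the most mass to centered intervals [1].

### 1.2 Notation

Each edge $(i,j)$ has an orientation, and $t_{ji}=-t_{ij}$. For $x\in\mathbb R^n$ we write $x_{ij}=x_i-x_j$, and we call $x$ *centered* if $\sum_i x_i=0$. The ground truth is centered.

Let $B$ be the signed vertex-edge incidence matrix of $\mathcal G$, let $L=BB^T$, and let $L^\dagger$ be its pseudo-inverse. For edge data $z$, the minimizers of $\sum_{\mathcal E}(z_{ij}-x_{ij})^2$ solve $Lx=Bz$. The centered one is therefore $L^\dagger Bz$, that is,

$$x_k=\sum_{(i,j)\in\mathcal E}(L^\dagger_{ki}-L^\dagger_{kj})\,z_{ij}.\tag{1}$$

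## 2 Algorithm

TranSync takes a starting point $x^{(0)}$ and thresholds $\delta_0\ge\delta_1\ge\cdots$.

> **Algorithm 1** (TranSync [4]). For $k=0,1,2,\dots$:
>
> 1. Retain the edges $\mathcal E_k=\{(i,j)\in\mathcal E:\ |t_{ij}-x^{(k)}_{ij}|\le\delta_k\}$.
> 2. Stop if $(\mathcal V,\mathcal E_k)$ is disconnected.
> 3. Let $x^{(k+1)}$ be the centered minimizer of $\sum_{\mathcal E_k}(t_{ij}-x_{ij})^2$.

Other normalizations of the shift produce the same residuals. We use centered iterates, as the proof in [4] does.

Subtracting $x^{gt}$ from every iterate and $x^{gt}_{ij}$ from every $t_{ij}$ also preserves all residuals. In the proofs we therefore take $x^{gt}=0$.

## 3 Analysis of TranSync

Section 3.1 states the main theorem and shows that its constant is optimal. Section 3.2 turns to random noise.

### 3.1 Deterministic Exact Recovery Condition

Each edge is either *correct*, in which case $|t_{ij}-x^{gt}_{ij}|\le\sigma$, or *wrong*, in which case $t_{ij}$ is arbitrary. At most $d_{bad}$ wrong edges meet any node. Put

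$$\alpha=\max_k L^\dagger_{kk}+\max_{i\ne j}|L^\dagger_{ij}|+\frac n2\max_{i,j,k\text{ distinct}}|L^\dagger_{ki}-L^\dagger_{kj}|,$$

$$h=\alpha d_{bad},\qquad q=\frac{(n-d_{bad})\alpha}{1-2h}.$$

**Theorem 3.1.** *Suppose $h\le p<\frac14$ and $4p<c<1$. Run TranSync from any $x^{(0)}$ with $\delta_k=\epsilon c^k$, where $\epsilon\ge2\|x^{(0)}-x^{gt}\|_\infty+\sigma$. Then $x^{(k)}$ is defined and*

$$\|x^{(k)}-x^{gt}\|_\infty\le q\sigma+2p\epsilon c^{k-1}\tag{2}$$

*whenever*

$$1\le k\le 1-\log\Big(\frac{\epsilon(c-4p)}{(1+2q)\sigma}\Big)\Big/\log c,\tag{3}$$

*with no upper limit on $k$ if $\sigma=0$. Moreover, after finitely many steps the algorithm reaches an iterate with*

$$\|x^{(k)}-x^{gt}\|_\infty\le\frac{2p+cq}{c-4p}\,\sigma.\tag{4}$$

*This last bound does not involve $x^{(0)}$, $\epsilon$ or the values of the wrong measurements.*

*Proof:* See Appendix A. □

The choice $p=h/(1-2h)$ is admissible when $h<1/6$, and it gives [4, Theorem 3.1] with all its constants. The choice $p=h$ gives better bounds and covers every $h<1/4$.

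**Remark 3.1.** We read the statement in [4] as its proof does. The initial error is measured from $x^{gt}$, and (2) concerns the computed iterates $k\ge1$. The second term of $\alpha$ carries the absolute value that it has in [4, Proposition B.2], although the printed theorem omits it. That omission is a misprint. On the clique with $d_{bad}=0$, putting error $\sigma$ on every edge $(1,j)$ moves $x_1$ by $(n-1)\sigma/n$, while $q\sigma$ would be only $(n-2)\sigma/n$.

To see that $1/4$ is optimal, let $\mathcal G$ be a clique. Then $L^\dagger=\frac1n(I-\frac1n\mathbf 1\mathbf 1^T)$, so $\alpha=1/n$ and $h=d_{bad}/n$. Following [4], let $4\mid n$ and split the nodes into equal halves. Orient the crossing edges from the first half to the second, and divide them into two $n/4$-regular graphs. Put $t_{ij}=2$ on one of these graphs and $t_{ij}=0$ on all other edges.

Both $0$ and the vector equal to $\pm1$ on the two halves explain these data with $\sigma=0$ and $h=1/4$. No algorithm can therefore guarantee exact recovery at $h=1/4$, while (4) guarantees it for every smaller $h$ when $\sigma=0$.

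### 3.2 Biased Random Noise Model

Now let $\mathcal G$ be a clique, and let $p$ denote the probability of a correct measurement. Independently on each oriented edge,

$$t_{ij}-x^{gt}_{ij}\sim p\,U[-\sigma,\sigma]+(1-p)\,U[-a,b].$$

The constants $a,b\ge0$ and $0<\sigma\le(a+b)/2$ are fixed as $n\to\infty$, and we scale so that $a+b=1$. The starting point $x^{(0)}$ is the untruncated least squares solution. Its residuals are at most $3$, so we assume $\delta_0\le3$.

Theorem 3.2 of [4] asserts that if $p>C/\sqrt{\log n}$, then with high probability (w.h.p.)

$$\|x^{(k)}-x^{gt}\|_\infty\le(1-p/2)^k(b-a)\quad\text{whenever }(1-p/2)^k\ge2\sigma.\tag{5}$$

This is false when $a=b$, since the right side vanishes. The statement also leaves the edge orientations unspecified, and they matter.

**Proposition 3.1.** *Orient every edge $(i,j)$ so that $i<j$. Let $a,\sigma\le1/100$, let $p\to0$, and let $\delta_k=\delta_0(1-p/2)^k$ with $\delta_0\in[1/3,3]$. Then w.h.p. TranSync does not produce iterates satisfying (5), even with $a+b$ in place of $b-a$. This includes the choice made in [4], where $\delta_0$ is the largest residual of $x^{(0)}$.*

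*Proof:* See Appendix B.3. □

Some further hypothesis is thus necessary. We orient the edges at random, which makes the bias cancel at each node.

**Theorem 3.2.** *Orient the edges by independent fair coins. Let $p\ge n^{-1/15}$ and $r=n^{-1/14}$. Then w.h.p., simultaneously for all nonincreasing threshold sequences, $x^{(k)}$ is defined and*

$$\|x^{(k)}-x^{gt}\|_\infty\le2r$$

*for $k=0$ and for every $k\ge1$ with $\delta_{k-1}\ge\sigma+r$.*

*Proof:* See Appendix B.2. □

For $b>a$, this gives (5) for all but a vanishing fraction of orientations, and for much smaller $p$ than in [4]. Indeed, take $\delta_k=\delta_0c^k$ with $1-p/2\le c<1$ and $\delta_0\ge1/2$. For large $n$ and $k\ge1$ in the range of (5), we have $\delta_{k-1}\ge\sigma/(1-p/2)\ge\sigma+r$. The right side of (5) is at least $2\sigma(b-a)\ge2r$. Since $b>1/2$, the largest residual of $x^{(0)}$ is w.h.p. an admissible $\delta_0$ whenever $p$ is bounded away from $1$.

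## 4 Conclusions and Future Work

Filling in the discarded measurements reduces the deterministic analysis of TranSync to formula (1) and yields the optimal condition $h<1/4$. On graphs far from cliques, $\alpha$ can be large, and a finer parameter would be useful. In the random model, it remains to determine the smallest admissible $p$ and the fixed orientations that allow recovery.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6:170–176, 1955.

[2] M. J. Black and A. Rangarajan. On the unification of line processes, outlier rejection, and robust statistics with applications in early vision. *Int. J. Computer Vision* 19:57–91, 1996.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[4] X. Huang, Z. Liang, C. Bajaj and Q. Huang. Translation synchronization via truncated least squares. *NIPS*, 2017.

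[5] X. Huang, Z. Liang, X. Zhou, Y. Xie, L. Guibas and Q. Huang. Learning transformation synchronization. *CVPR*, 2019. arXiv:1901.09458.

[6] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.

[7] T. Maunu and G. Lerman. Depth descent synchronization in $SO(D)$. arXiv:2002.05299.

[8] F. Yates. The analysis of replicated experiments when the field results are incomplete. *Empire J. Exp. Agric.* 1:129–142, 1933.

## A Proof of Theorem 3.1

Recall that $x^{gt}=0$. For every node $k$ and every edge set $H$ with degrees at most $d$,

$$\sum_{(i,j)\in H}|L^\dagger_{ki}-L^\dagger_{kj}|\le\alpha d.\tag{6}$$

Indeed, at most $d$ edges of $H$ meet $k$, and the first two terms of $\alpha$ account for them. There are at most $nd/2$ other edges, and the third term accounts for those.

**Proposition A.1.** *Suppose $2\|y\|_\infty+\sigma\le\delta$. Then a step from $y$ with threshold $\delta$ retains a connected graph, and its output satisfies $\|x\|_\infty\le q\sigma+2h\delta$.*

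*Proof:* Let $x$ be any centered least squares solution on the retained edges. Define

$$z_{ij}=\begin{cases}t_{ij}&\text{if }(i,j)\text{ is retained},\\ x_{ij}&\text{if }(i,j)\text{ is discarded}.\end{cases}$$

The discarded edges now contribute nonnegative terms that vanish at $x$. Hence $x$ is also a least squares solution for $z$ on all of $\mathcal G$, and (1) holds.

Put $M=\max(\delta,\|x\|_\infty)$.

- A correct edge has residual at most $\sigma+2\|y\|_\infty\le\delta$ at $y$. It is retained, so $|z_{ij}|\le\sigma$.
- A retained wrong edge has $|z_{ij}|\le\delta+2\|y\|_\infty\le2\delta\le2M$.
- A discarded edge has $|z_{ij}|\le2\|x\|_\infty\le2M$.

Thus $|z_{ij}|$ is at most $\sigma$, plus an extra $2M-\sigma\ge0$ on wrong edges. Applying (6) to $\mathcal E$ and to the set of wrong edges, we get from (1)

$$\|x\|_\infty\le n\alpha\sigma+h(2M-\sigma)=(1-2h)q\sigma+2hM.\tag{7}$$

If $M=\delta$, this gives the claimed bound. If $M=\|x\|_\infty$, it gives $\|x\|_\infty\le q\sigma$.

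In particular, the centered solutions form a bounded set. The retained graph is therefore connected, since otherwise its components could be shifted independently. □

*Proof of Theorem 3.1:* For $k\ge1$, condition (3) says that $(1+2q)\sigma\le(c-4p)\delta_{k-1}$. Let $K$ be the first $k\ge1$ for which it fails, with $K=\infty$ if $\sigma=0$.

The inequality $2\|x^{(k)}\|_\infty+\sigma\le\delta_k$ holds at $k=0$. If it holds at $k-1$, then Proposition A.1 and $h\le p$ give (2) at $k$. If also $k<K$, then

$$2\|x^{(k)}\|_\infty+\sigma\le(1+2q)\sigma+4p\delta_{k-1}\le c\delta_{k-1}=\delta_k.$$

By induction, (2) holds for all integers $1\le k\le K$.

If $\sigma>0$, the failure of (3) at $K$ yields

$$\|x^{(K)}\|_\infty\le q\sigma+2p\,\frac{(1+2q)\sigma}{c-4p}=\frac{2p+cq}{c-4p}\,\sigma.$$

If $\sigma=0$, every edge of $\mathcal E_k$ has $|t_{ij}|\le2\delta_k\to0$. There are finitely many edges, so eventually all retained measurements vanish and $x^{(k+1)}=0$. This proves (4). □

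**Remark A.1.** Equation (2) of [4] discards a residual exactly equal to the threshold. The proof covers that rule too, provided the inequality on $\epsilon$ is strict. The inductive inequality then stays strict: for $\sigma>0$, (7) is strict because all degrees are below $n$, and for $\sigma=0$ we have $4p<c$.

## B Analysis of the Randomized Case

Again $x^{gt}=0$. Under either orientation rule, the $t_{ij}$ with $i<j$ are independent. They share a law $\mu$ on $[-1,1]$ whose density is bounded uniformly in $p$. Put $\theta=\sqrt{(\log n)/n}$. Implied constants depend only on $a,b,\sigma$, and $n$ is large.

### B.1 Concentration and Descent

**Lemma B.1.** *Fix weights $\lambda_{ij}\in[0,1]$. W.h.p., uniformly over $x\in\mathbb R^n$, intervals $I\subseteq[-3,3]$, and the functions $f(s)=\mathbf 1_I(s)$ and $f(s)=s\mathbf 1_I(s)$,*

$$\sum_{i<j}\lambda_{ij}f(t_{ij}-x_{ij})=\sum_{i<j}\lambda_{ij}\int f(t-x_{ij})\,d\mu(t)+O(\theta n^2).\tag{8}$$

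*If $\mu$ is symmetric, then also, uniformly over nodes $i$ and all intervals $I$,*

$$\sum_{j\ne i}f(t_{ij})=n\int f\,d\mu+O(\theta n).\tag{9}$$

*Proof:* Indicators suffice, because

$$s\mathbf 1_I(s)=\int_0^3\big(\mathbf 1_{I\cap(v,\infty)}(s)-\mathbf 1_{I\cap(-\infty,-v)}(s)\big)\,dv.$$

Pairs with $|x_{ij}|\ge5$ contribute nothing to either sum in (8). Sort the coordinates of $x$, shrink every consecutive gap larger than $5$ to $5$, and translate. We may then assume $x\in[0,5n]^n$.

Hoeffding's inequality [3] says that a sum of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/m}$. There are $e^{O(n\log n)}$ pairs $(x,I)$, with $I\subseteq[-4,4]$, whose coordinates and endpoints lie in $\frac1n\mathbb Z$. A union bound with $s=C\theta n^2$ handles all of them.

For a general pair, round $x$ and enlarge or shrink $I$ by $O(1/n)$. This sandwiches the sum between two grid cases whose means differ by $O(n)$.

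For (9), we may intersect $I$ with $[-1,1]$. The same argument then applies with $O(n^3)$ grid cases and $s=C\theta n$. □

Define $F_\delta(x)=\sum_{i<j}\min\{(t_{ij}-x_{ij})^2,\delta^2\}$.

**Lemma B.2.** *Suppose a step from $y$ with threshold $\delta$ retains $\mathcal E'$, and $x$ is any least squares solution on $\mathcal E'$. Then*

$$F_\delta(x)\le F_\delta(y)-\sum_{\mathcal E'}(x_{ij}-y_{ij})^2.$$

*Proof:* The quadratic $Q(w)=\sum_{\mathcal E'}(t_{ij}-w_{ij})^2+\delta^2|\mathcal E\setminus\mathcal E'|$ dominates $F_\delta$ and equals it at $y$. Since $x$ minimizes $Q$, we have $Q(y)-Q(x)=\sum_{\mathcal E'}(x_{ij}-y_{ij})^2$. □

### B.2 Proof of Theorem 3.2

Here $\mu=pU[-\sigma,\sigma]+(1-p)\nu$, where $\nu=\frac12U[-a,b]+\frac12U[-b,a]$. Both $U[-\sigma,\sigma]$ and $\nu$ have even densities that are nonincreasing on $[0,\infty)$.

We work on the event of Lemma B.1 with $\lambda_{ij}=1$. Regard $x^{(0)}$ as the output of a step from $x^{(-1)}=0$ with $\delta_{-1}=3$. For now, ignore the stopping rule and allow any least squares solution at each step.

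**Most coordinates are small.** Let $N_x(s)$ count the edges with $|t_{ij}-x_{ij}|\le s$. Then

$$D_\delta(x):=F_\delta(x)-F_\delta(0)=\int_0^\delta2s\,\big(N_0(s)-N_x(s)\big)\,ds.$$

By (8),

$$N_0(s)-N_x(s)=\sum_{i<j}\big(\mu[-s,s]-\mu[x_{ij}-s,x_{ij}+s]\big)+O(\theta n^2).\tag{10}$$

Each of the two components of $\mu$ contributes nonnegatively to every summand. Lowering the threshold from $\delta$ to $\delta'$ therefore raises $D$ by at most $O(\theta n^2)(\delta^2-\delta'^2)$. By Lemma B.2, a least squares step does not raise it. Telescoping from $D_3(0)=0$ gives $D_{\delta_{k-1}}(x^{(k)})\le O(\theta n^2)$, uniformly in $k$.

For a lower bound, write $x=x^{(k)}$ and $v=\min(|x_{ij}|,\sigma)$. For $s\in[\sigma-v/2,\sigma]$, the interval $[x_{ij}-s,x_{ij}+s]$ has length at least $v/2$ outside $[-\sigma,\sigma]$. The summand in (10) is then at least $pv/(4\sigma)$. As $2s\ge\sigma$ and $\delta_{k-1}\ge\sigma$, this edge contributes at least $pv^2/8$ to the integral. Hence

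$$\sum_{i<j}\min(x_{ij}^2,\sigma^2)=O(\theta n^2/p)=o(r^6n^2).$$

By averaging, some node $l$ has $|x_j-x_l|\le r^2$ for all but at most $r^2n$ nodes $j$. Shift each iterate so that its own $x_l$ is zero.

**All coordinates are small.** We show by induction, starting from $x^{(-1)}=0$, that the shifted iterates have sup norm at most $r$. Write $y=x^{(k-1)}$, $x=x^{(k)}$ and $\delta=\delta_{k-1}$. Choose $i$ with $|x_i|=M:=\|x\|_\infty$, and let $J$ be its set of retained neighbors. The normal equation at $i$ is

$$|J|\,x_i=\sum_{j\in J}t_{ij}+\sum_{j\in J}x_j.\tag{11}$$

By the first part, the last sum has absolute value at most $r^2n(1+M)$.

Put $I=[y_i-\delta,y_i+\delta]$ and $W=\mu(I)$. The conditions $j\in J$ and $t_{ij}\in I$ agree unless $|y_j|>r^2$ or $t_{ij}$ is within $r^2$ of an endpoint of $I$. By the first part and (9), there are $O(r^2n)$ such nodes $j$. Using (9) again,

$$|J|=nW+O(r^2n),\qquad\sum_{j\in J}t_{ij}=n\int_It\,d\mu+O(r^2n).$$

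Since $|y_i|\le r\le\delta-\sigma$, the interval $I$ contains $[-\sigma,\sigma]$. Correct measurements thus contribute $p$ to $W$ and $0$ to the integral.

The mean of $\nu$ on $I$ lies between $0$ and $y_i$. To see this, say $y_i\ge0$. The mean is nonnegative by symmetry. It is at most $y_i$ because, for $s\ge0$, the density at $y_i+s$ is at most that at $y_i-s$.

Therefore $|\int_It\,d\mu|\le(W-p)r$, and (11) gives, for a constant $C$,

$$(W-Cr^2)M\le(W-p)r+Cr^2.$$

Since $W\ge p$ and $p/r\to\infty$, we conclude that $M\le r$.

This holds for every least squares solution, so the retained graph is connected. Finally, centering at most doubles the sup norm. □

### B.3 Proof of Proposition 3.1

By (8) with unit weights, w.h.p. no vector has more than a fraction $2/3+o(1)$ of its residuals in $[-1/3,1/3]$. The largest residual of $x^{(0)}$ is thus an admissible $\delta_0$.

Now work on the event (8) with $\lambda_{ij}=(j-i)/n$, and suppose that (5) holds with $1$ in place of $b-a$. Consider the indices $k$ with $(1-p/2)^k\in[1/12,1/6]$. Their number tends to infinity. For each of them, $y=x^{(k)}$ and $\delta=\delta_k$ satisfy $\|y\|_\infty\le1/6$ and $1/36\le\delta\le1/2$. In particular $y_{ij}+\delta\le b$, so

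$$\int_{-a}^b(t-y_{ij})\,\mathbf 1_{\{|t-y_{ij}|\le\delta\}}\,dt=\tfrac12\max\{\delta^2-(a+y_{ij})^2,\,0\}.\tag{12}$$

Some $m\ge n/34$ coordinates of $y$ lie in an interval of length $1/100$. For pairs of these nodes, $|a+y_{ij}|\le1/50$, so (12) exceeds a positive absolute constant. The weights of these pairs sum to at least $(m^3-m)/(6n)$.

Apply (8) with $f(s)=s\mathbf 1_{[-\delta,\delta]}(s)$. Correct measurements contribute at least $-pn^2=-o(n^2)$ to its right side. Hence, for an absolute constant $\gamma>0$,

$$\sum_{\mathcal E_k}\lambda_{ij}(t_{ij}-y_{ij})\ge\gamma n^2.$$

Let $x=x^{(k+1)}$. Pairing its normal equations with the vector $(-i/n)_{i=1}^n$ gives $\sum_{\mathcal E_k}\lambda_{ij}(t_{ij}-x_{ij})=0$. Subtracting and applying Cauchy–Schwarz, we obtain

$$\sum_{\mathcal E_k}(x_{ij}-y_{ij})^2\ge\gamma^2n^2.$$

By Lemma B.2, the nonincreasing sequence $F_{\delta_k}(x^{(k)})\in[0,9n^2]$ drops by at least $\gamma^2n^2$ at each of these indices. There can be at most $9/\gamma^2$ of them, a contradiction. □
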